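# INFINITE WIDTH DOES NOT PREVENT CONVERGENCE TO SADDLES: ORTHOGONAL VERSUS GAUSSIAN INITIALIZATION OF DEEP LINEAR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the lazy regime, a wide deep linear network trains like the underlying convex problem, under both Gaussian and orthogonal initialization. We show that the two initializations behave differently in the feature-learning regime, and that the orthogonal one can fail. For every depth $N\ge3$ we construct a strongly convex weighted linear regression problem on which the infinite-width limit of gradient flow from orthogonal initialization converges to a saddle point. At width $n$, training takes time $\Omega(\log n)$ with high probability. For every even depth $N\ge4$, the same holds for gradient descent (GD) with any sufficiently small learning rate. The cause is a geometric phase that the hidden layers acquire when the end-to-end matrix travels around a loop. In contrast, we prove that Gaussian initialization converges linearly at every depth, for every smooth Polyak–Łojasiewicz loss, at a rate independent of the width.

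## 1 INTRODUCTION

Deep linear networks are the simplest models in which one can ask why overparameterization lets gradient methods avoid saddles. Their local minima are global (Kawaguchi, 2016; Laurent & von Brecht, 2018), so saddles are the only critical points that can obstruct training.

In the lazy regime (Chizat et al., 2019) the answer is known. Du & Hu (2019) proved linear convergence of wide networks from Gaussian initialization. Hu et al. (2020) proved that orthogonal initialization, proposed by Saxe et al. (2014), needs a smaller width when the depth is large. Anonymous (n.d.) treated general strongly convex losses and showed that both initializations reproduce the rate and the trajectory of GD on the convex problem. In these results the scale of the initialization grows with the width, so the weights never move far enough to meet a saddle.

Much less is known when the scale is fixed and the width grows, which is the feature-learning regime of Yang & Hu (2021). Chizat et al. (2024) asked whether the infinite-width limit converges to minimizers. They proved that it does for three-layer linear networks with independent initial entries, one output and the square loss. Zhang & Peyré (2026) proved exponential convergence for all smooth Polyak–Łojasiewicz losses at depth two. Luo et al. (2025) treated four-layer matrix factorization with a balancing regularizer and a target with equal singular values.

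Failures are known for identity initialization (Bartlett et al., 2018) and for balanced square networks whose initial determinant has the wrong sign (Razin & Cohen, 2020; Luo et al., 2025). In these examples the hidden width equals the data dimension. It is natural to expect that random initialization and enough width remove every such obstruction.

In this paper, we show that this expectation is false for orthogonal initialization at every depth $N\ge3$, even for a quadratic loss (Theorems 3.1 and 3.2). We know of no earlier example in which the infinite-width limit of a deep linear network with a standard random initialization fails on a strongly convex problem. We then show that the initialization is responsible: Gaussian networks of every depth converge at a width-independent rate on all such problems (Theorem 3.3).

The present study started from two conclusions of Anonymous (n.d.): that overparameterization keeps GD away from saddles, and that the rate does not depend on the type of random initialization. Our results show that neither extends beyond the lazy regime, within the same class of losses and initializations.

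## 2 PRELIMINARIES

### 2.1 Problem setup

We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $A^*$ for the conjugate transpose. The loss $L:\mathbb R^{n_y\times n_x}\to\mathbb R$ is $C^2$, has a finite infimum $L_*$, and has a $\beta$-Lipschitz gradient. We assume the Polyak–Łojasiewicz (PL) inequality
$$\|\nabla L(W)\|_F^2\ge2\alpha\,(L(W)-L_*),\qquad 0<\alpha\le\beta. \tag{1}$$
It holds for $\alpha$-strongly convex losses, and also for least squares with rank-deficient data. Set $\kappa=\beta/\alpha$ and $k=\min\{n_x,n_y\}$.

**Definition 2.1.** A *weighted regression problem* is a loss
$$L(W)=\frac1m\sum_{i=1}^m(Wx_i-y_i)^TA_i(Wx_i-y_i), \tag{2}$$
where the $A_i$ are positive definite, the $x_i$ span $\mathbb R^{n_x}$, and $y_i=W_*x_i$ for some $W_*$.

Such a loss is a strongly convex quadratic with $L_*=0$.

### 2.2 Deep linear network setup

Let $N\ge2$, and let all hidden layers have width $n$. Write $\theta=(W_1,\dots,W_N)$, $\|\theta\|^2=\sum_j\|W_j\|_F^2$ and $W_{j:i}=W_j\cdots W_i$. Empty products are identities. The training objective is $\mathcal L(\theta)=L(W_{N:1})$. We consider GD,
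$$\theta(t+1)=\theta(t)-\eta\nabla\mathcal L(\theta(t)), \tag{3}$$
and gradient flow,
$$\dot\theta(t)=-\nabla\mathcal L(\theta(t)). \tag{4}$$
In both cases $\mathcal E(t)=\mathcal L(\theta(t))-L_*$. A *saddle point* is a critical point of $\mathcal L$ that is not a local minimizer.

### 2.3 Initialization schemes

Fix a scale $\sigma>0$.

**Gaussian initialization:** All entries of all $W_j(0)$ are independent $\mathcal N(0,\sigma^2/n)$.

**Orthogonal initialization:** The matrix $W_1(0)/\sigma$ has orthonormal columns, $W_N(0)/\sigma$ has orthonormal rows, and the other $W_j(0)/\sigma$ are orthogonal. The initialization is *random* if these matrices are independent and uniformly distributed. It is *centered* if $W_{N:1}(0)=0$.

All centered orthogonal initializations give the same end-to-end trajectory, whatever the width. A random one is within $o(1)$ of a centered one with high probability (Lemma A.5). The centered trajectory is therefore the infinite-width limit of random orthogonal initialization.

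*Remark* 1. After rescaling the weights and the learning rate, the equal-width models of Du & Hu (2019), Hu et al. (2020) and Anonymous (n.d.) correspond to $\sigma^{2N}=n/n_y$. A fixed $\sigma$ corresponds to the maximal update parametrization studied by Chizat et al. (2024).

## 3 MAIN THEOREMS

### 3.1 Convergence to a saddle from orthogonal initialization

**Theorem 3.1.** *Let $N\ge3$ and $\sigma>0$. There exist a dimension $d$, a weighted regression problem with $n_x=n_y=d$, and constants $c,n_0>0$ such that gradient flow (4) has the following properties.*

1. *For every $n\ge2d$ and every centered orthogonal initialization, $\theta(t)$ converges to a saddle point, and $\mathcal E(t)\ge2c$ for all $t$.*
2. *For every $n\ge n_0$, with probability at least $1-d^2/\sqrt n$ over the random orthogonal initialization, $\mathcal E(t)\ge c$ for all $t\le c\ln n$.*

GD does not preserve the conservation laws of gradient flow, so one might expect it to escape. At even depth it need not.

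**Theorem 3.2.** *Let $N\ge4$ be even and $\sigma>0$. There exist $d$, constants $c,n_0,\eta_0>0$, and a compact family of weighted regression problems with $n_x=n_y=d$, with the following property. For every $0<\eta\le\eta_0$, some problem in the family satisfies both conclusions of Theorem 3.1 for GD (3), the second for all $\eta t\le c\ln n$.*

*Remark* 2. The range of depths in Theorem 3.1 is sharp. At depth two, gradient flow from a centered orthogonal initialization converges exponentially for every smooth PL loss (Zhang & Peyré, 2026).

### 3.2 Linear convergence from Gaussian initialization

Define
$$\lambda=e^{-40kN^2},\qquad B=\max_{\|W\|\le(3\sigma)^N}L(W)-L_*,\qquad b=4+\sqrt{\frac{32B}{\alpha\lambda\sigma^{2N}}}.$$

**Theorem 3.3.** *Let $N\ge2$ and $\sigma>0$, and let $L$ be any loss as in Section 2.1. Suppose that*
$$\eta\le\frac{\lambda}{N^2\beta\sigma^{2N-2}b^{2N}},\qquad n\ge\frac{16Nn_xn_y\kappa\, b^{2N}}{\lambda}\ln\frac{Nb^N}{\lambda}. \tag{5}$$
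*Then, with probability at least $1-(N+1)e^{-n/2}$ over the Gaussian initialization, GD satisfies*
$$\mathcal E(t)\le\left(1-\tfrac14\eta\alpha\lambda\sigma^{2N-2}\right)^t\mathcal E(0),\qquad t=0,1,2,\dots \tag{6}$$
*At the same widths and with the same probability, gradient flow satisfies $\mathcal E(t)\le e^{-\alpha\lambda\sigma^{2N-2}t/4}\mathcal E(0)$.*

The rate per unit of time $\eta t$ depends on the loss only through $\alpha$. It does not depend on the width or on the size of the target. Combining the theorems gives a separation.

**Corollary 1.** *On the problem of Theorem 3.1, let $T_\epsilon$ be the first time at which $\mathcal E\le\epsilon$, where $0<\epsilon<c$. There is a constant $C$ such that, with probability tending to one as $n\to\infty$,*
$$T_\epsilon\le C\ln(C/\epsilon)\ \text{ for Gaussian initialization},\qquad T_\epsilon\ge c\ln n\ \text{ for orthogonal initialization}.$$
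*For sufficiently small $\eta$, the same bounds hold for $\eta T_\epsilon$ on the problems of Theorem 3.2.*

*Remark* 3. The results have the following limits.

- The problems are specially constructed, and one step of the construction is an existence argument. We do not settle the unweighted case $A_i=I$, or Theorem 3.2 at odd depth.
- For random orthogonal initialization at finite width, we prove a delay that diverges with $n$, and not permanent failure.
- The constants in Theorem 3.3 are poor in $N$ and $k$. Our comparison is at fixed depth, so it is consistent with the large-depth advantage of orthogonal initialization found by Hu et al. (2020).

## 4 INSIGHTS FOR THE MAIN THEOREMS

This section is informal. Complete proofs are in the appendices.

**Why does width not help orthogonal initialization?** The middle layers act as one isometry. Training therefore takes place in a hidden subspace of dimension $2d$, as observed by Yaras et al. (2023). Additional width only brings the initial end-to-end matrix closer to zero.

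**What do the hidden layers remember?** Regard a $2\times2$ block of $W_{N:1}$ as a complex number $f$. Let $f$ grow from $0$, turn around a large circle, and return to $0$. We find a quantity $\zeta$ of the hidden layers that equals $+1$ or $-1$ whenever $f=0$. On the circle,
$$d\arg\zeta\approx\frac{N-2}{2N}\,d\arg f.$$
For $N\ge3$, a suitable loop thus changes $\zeta$ from $+1$ to $-1$. This is analogous to the geometric phase of Berry (1984). At depth two the coefficient vanishes.

**How can a convex quadratic loss drive a loop?** Further diagonal entries of $W_{N:1}$ serve as clocks. At depth at least three, an entry with a large target stays small for a prescribed time and then jumps to the target. Each jump moves the effective target of $f$.

**Why must some trajectory be trapped?** Scale the loop continuously down to a point, and let the final target of $f$ range over a small disk. If all trajectories converged, degree theory would give a connected set of problems with $f=0$ at a late time, joining the trivial loop to the full loop. The sign $\zeta$ cannot change on a connected set.

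**Why is Gaussian initialization different?** It has a density. The product $W_{N:1}$ is linear in each layer, so the Laplacian of $\mathcal L$ does not grow with $n$, and training contracts volume only slowly. A nearly singular feature matrix requires about $n$ coincidences. Its probability is too small for this contraction to make it likely. Orthogonal initialization is supported on a null set, so neither this argument nor the saddle-avoidance theorem of Lee et al. (2016) applies to it.

## 5 OVERVIEW OF THE PROOFS OF MAIN THEOREMS AND LEMMAS

Replacing $W_j$, $L(W)$ and $\eta$ by $W_j/\sigma$, $L(\sigma^NW)$ and $\eta/\sigma^2$ reduces every statement to $\sigma=1$. We assume this from now on.

Appendix A collects estimates based on the conservation laws of Arora et al. (2018) and Du et al. (2018). Similar bounds for GD appear in Nguegnang et al. (2021).

Appendix B constructs the loop. It enlarges the first and last layers so that the network becomes exactly balanced, and then uses the end-to-end equation of Arora et al. (2018). Appendix C realizes the loop by regression problems and proves Theorems 3.1 and 3.2.

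Appendix D proves Theorem 3.3. Clerico et al. (2022) tracked the density of the weights through the Laplacian of the loss in order to prove generalization bounds. We combine that device with a weighted small-ball estimate, Lemma D.1, whose bound does not depend on the size of the weights.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 2005.

Anonymous. Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks. Manuscript under double-blind review, n.d.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

P. Bartlett, D. Helmbold, and P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. *ICML*, 2018.

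M. V. Berry. Quantal phase factors accompanying adiabatic changes. *Proceedings of the Royal Society A*, 392, 1984.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli. Infinite-width limit of deep linear neural networks. *Communications on Pure and Applied Mathematics*, 77, 2024.

E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525, 2022.

S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020.

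K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

J. Lee, M. Simchowitz, M. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

J. Leray and J. Schauder. Topologie et équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*, 51, 1934.

M. Luo, W. Xu, X. Gao, M. Fazel, and S. Du. Global convergence of four-layer matrix factorization under random initialization. arXiv:2511.09925, 2025.

G. M. Nguegnang, H. Rauhut, and U. Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040, 2021.

N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

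G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A PROOFS OF BASIC PROPERTIES OF THE DYNAMICS

Let
$$\mathcal K_b=\{\theta:\max_j\|W_j\|\le b\},\qquad D_j=W_{j+1}^TW_{j+1}-W_jW_j^T,\qquad G=\nabla L(W_{N:1}).$$
In this appendix, $B$ and $b\ge4$ are any numbers with
$$\max\{L(0)-L_*,\ \mathcal E(0)\}\le B\le\beta b^2/2.$$
Set $\Lambda=3N\beta\sqrt k\,b^{2N-2}$. We use the standard inequality $\|\nabla L\|_F^2\le2\beta(L-L_*)$.

**Lemma A.1.** *On $\mathcal K_b$ we have $\|\nabla^2\mathcal L\|\le\Lambda$ and $\nabla^2\mathcal L=H_1+H_2$, where*
$$\operatorname{rank}H_1\le n_xn_y,\quad\|H_1\|\le N\beta b^{2N-2},\quad\operatorname{tr}H_2=0,\quad\|H_2\|_F^2\le nN^2b^{2N-4}\|G\|_F^2. \tag{7}$$

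*Proof.* Let $\pi(\theta)=W_{N:1}$, so $\|D\pi\|^2\le Nb^{2N-2}$. Take $H_1=D\pi^T\,\nabla^2L\,D\pi$. Then $H_2$ is the Hessian of $\langle G,\pi(\cdot)\rangle$ with $G$ frozen, and its diagonal blocks vanish.

For $i<j$, the corresponding block is the bilinear form $\langle G',\delta_jM\delta_i\rangle$, with $G'=W_{N:j+1}^TGW_{i-1:1}^T$ and $M=W_{j-1:i+1}$. Its Frobenius norm is $\|G'\|_F\|M\|_F$, and its spectral norm is at most $\|G'\|_F\|M\|$. This gives (7) and $\|H_2\|\le Nb^{N-2}\|G\|_F$. Finally, $\|G\|_F\le\sqrt{2\beta B}+\beta\sqrt k\,b^N\le2\beta\sqrt k\,b^N$. □

**Lemma A.2.** *Let $\eta\le1/(2\Lambda)$, and suppose $\theta(u)\in\mathcal K_{b-1}$ for $0\le u<t$. Then*
$$\mathcal E(u+1)\le\mathcal E(u)-\tfrac\eta2\|\nabla\mathcal L(\theta(u))\|^2\qquad(u<t), \tag{8}$$
$$\|D_j(t)-D_j(0)\|\le1,\qquad\|\theta(t)\|^2\le\|\theta(0)\|^2+N\|W_1(t)\|_F^2+1. \tag{9}$$
*Under gradient flow, each $D_j$ is constant.*

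*Proof.* If $\mathcal E(u)\le B$, the step has length at most $\eta\sqrt N\beta b^N\le1$, so it stays in the convex set $\mathcal K_b$. Lemma A.1 and induction give (8). Hence $\eta^2\sum_{u<t}\|\nabla\mathcal L\|^2\le2\eta B\le1$.

The partial gradients $g_j=W_{N:j+1}^TGW_{j-1:1}^T$ satisfy $W_{j+1}^Tg_{j+1}=g_jW_j^T$. So $D_j$ is constant under the flow, and a GD step changes it by $\eta^2(g_{j+1}^Tg_{j+1}-g_jg_j^T)$. A step changes $\|W_j\|_F^2-\|W_1\|_F^2$ by $\eta^2(\|g_j\|_F^2-\|g_1\|_F^2)$. Summing gives (9). □

**Lemma A.3.** *Suppose that (8) and $\|\nabla\mathcal L(\theta(u))\|^2\ge a\,\mathcal E(u)$ hold for $t_0\le u<t$. Then $\mathcal E(u+1)\le(1-\eta a/2)\mathcal E(u)$ for these $u$, and*
$$\|\theta(t)-\theta(t_0)\|\le4\sqrt{\mathcal E(t_0)/a}.$$
*The last bound also holds for gradient flow.*

*Proof.* The first claim is immediate. While $\mathcal E(u)>0$,
$$\sqrt{\mathcal E(u)}-\sqrt{\mathcal E(u+1)}\ge\frac{\eta\|\nabla\mathcal L\|^2}{4\sqrt{\mathcal E(u)}}\ge\frac{\sqrt a}4\,\eta\|\nabla\mathcal L\|.$$
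Now sum over $u$. For the flow, use $-\frac d{dt}\sqrt{\mathcal E}\ge\frac{\sqrt a}2\|\dot\theta\|$. □

**Lemma A.4.** *If $\|D_j\|\le\Delta$ for all $j$, then $\max_j\|W_j\|^2\le\|W_{N:1}\|^{2/N}+2N\Delta$.*

*Proof.* Clearly $\|W_j\|^2\le\|W_1\|^2+N\Delta$, so we may assume $\|W_1\|^2>N\Delta$. Let $x_0$ be a top right singular vector of $W_1$. Put $x_j=W_jx_{j-1}$ and $r_j=\|x_j\|^2/\|x_{j-1}\|^2$. Then
$$\|x_{j+1}\|^2\ge\|W_j^Tx_j\|^2-\Delta\|x_j\|^2,\qquad\|W_j^Tx_j\|\ge\|x_j\|^2/\|x_{j-1}\|.$$
Thus $r_{j+1}\ge r_j-\Delta$, and $\|W_{N:1}\|^2\ge\prod_jr_j\ge(\|W_1\|^2-N\Delta)^N$. □

**Lemma A.5.** *Let $n_x=n_y=d$ and $n\ge2d$.*

1. *Up to orthogonal changes of the hidden bases, the trajectory from a centered orthogonal initialization is the direct sum of constant identity blocks in the middle layers and the trajectory of the* reduced network. *This is the network of width $2d$ initialized at $W_1=[I_d,0]^T$, $W_2=\dots=W_{N-1}=I_{2d}$, $W_N=[0,I_d]$.*
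2. *With probability at least $1-d^2/\sqrt n$, a random orthogonal initialization is within distance $2n^{-1/4}$ of a centered one.*

*Proof.* Orthogonal changes of the hidden bases commute with (3) and (4). We may therefore take $W_1=U$, $W_N=V^T$, and identity middle layers. If $V^TU=0$, complete the columns of $[U,V]$ to an orthonormal basis. All gradients then remain supported on the first $2d$ hidden coordinates, which proves the first claim.

In the random case $\mathbb E\|V^TU\|_F^2=d^2/n$, so $\|V^TU\|_F\le n^{-1/4}$ with the stated probability. Replace $V$ by the orthonormal polar factor of $(I-UU^T)V$. The projection and the normalization each move $V$ by at most $\|V^TU\|_F$. □

## B A LOOP THAT CHANGES A HIDDEN SIGN

Let $N\ge3$. A *chain* is a tuple $v=(V_1,\dots,V_N)$ with $V_1\in\mathbb C^{2\times1}$, $V_N\in\mathbb C^{1\times2}$ and all other $V_j\in\mathbb C^{2\times2}$. Define
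$$f(v)=V_{N:1},\qquad X_j(v)=V_{N:j+1}^*V_{j-1:1}^*,\qquad P(v)=\sum_j\|X_j(v)\|_F^2.$$
The vector field $X=(X_j)$ is the gradient of $\operatorname{Re}f$. Given a locally bounded complex *control* $\gamma(t)$, consider
$$\dot v=\gamma X(v),\qquad v(0)=v^+:=(e_1,I,\dots,I,e_2^T). \tag{10}$$
Then $\dot f=\gamma P$, $f(v^+)=0$ and $P(v^+)=N$.

Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The map
$$v\mapsto(JV_N^T,\ JV_{N-1}^TJ,\ \dots,\ JV_2^TJ,\ V_1^TJ)$$
is a complex-linear isometry that preserves $f$ and fixes $v^+$. So it commutes with $X$. Both (10) and its Euler discretization therefore preserve the relations
$$V_N=V_1^TJ,\qquad V_{N+1-j}=JV_j^TJ\quad(1<j<N). \tag{11}$$

Enlarge the end layers to the square matrices $\hat V_1=[V_1,e_2]$ and $\hat V_N=\hat V_1^TJ$. The rows of $\hat V_N$ are $V_N$ and $e_1^T$. Put $\hat V_j=V_j$ for the other layers, and set
$$K=\hat V_{N:1},\qquad R=(KK^*)^{1/N},\qquad E=e_1e_1^T.$$
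Then $K(0)=J$ and $f=K_{11}$, and $K$ is symmetric by (11). It has a Takagi factorization $K=Q\operatorname{diag}(s^N,s_2^N)Q^T$, with $Q$ unitary and $s\ge s_2\ge0$. Consequently $R=Q\operatorname{diag}(s^2,s_2^2)Q^*$.

**Lemma B.1.** *Along (10), the matrix $K$ is invertible, $\|\hat V_j\|=s$ for all $j$, and*
$$\dot K=\gamma\,\mathcal X(K),\qquad\mathcal X(K):=\sum_{j=0}^{N-1}R^jE(R^T)^{N-1-j}, \tag{12}$$
$$s_2\le1\le s,\qquad|Q_{12}|=|Q_{21}|\le1/s,\qquad s^N-s^{N-2}-1\le|f|\le s^N. \tag{13}$$

*Proof.* Equation (10) reads $\frac d{dt}\hat V_j=\gamma\hat V_{N:j+1}^*E\hat V_{j-1:1}^*$. The added row and column do not move. As in Lemma A.2, $\hat V_{j+1}^*\hat V_{j+1}-\hat V_j\hat V_j^*$ is constant. It is zero because all $\hat V_j(0)$ are unitary. Hence
$$\hat V_{N:j+1}\hat V_{N:j+1}^*=(\hat V_N\hat V_N^*)^{N-j},\qquad\hat V_{j:1}^*\hat V_{j:1}=(\hat V_1^*\hat V_1)^j.$$
In particular, $R=\hat V_N\hat V_N^*$, $R^T=\hat V_1^*\hat V_1$, and all layers have norm $s$. The product rule gives (12).

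The second row of $\hat V_N$ is a unit vector, so
$$1=R_{22}=s^2|Q_{21}|^2+s_2^2|Q_{22}|^2.$$
Together with $f=s^NQ_{11}^2+s_2^NQ_{12}^2$, this gives (13). Finally, while $K$ is invertible,
$$\frac d{dt}\log\det K=\operatorname{tr}(K^{-1}\dot K)=N\gamma\left(s^{N-2}\bar Q_{11}^2+s_2^{N-2}\bar Q_{12}^2\right). \tag{14}$$
The right side is locally bounded, so $\det K$ never vanishes. □

We may thus define
$$\zeta=\frac{K_{21}}{\sqrt{-\det K}}, \tag{15}$$
where the square root is continued along the trajectory from the value $1$ at $t=0$. If $f=0$, then $-\det K=K_{21}^2$. Hence **$\zeta=\pm1$ whenever $f=0$**.

**The positive ray.** Take $\gamma\equiv1$. All entries of all $\hat V_j$ are then nonnegative and nondecreasing. So $P\ge N$, $K_{21}\ge1$ and $\zeta>0$. By (13), the solution exists as long as $f$ is bounded, so $f$ runs through $[0,\infty)$. Let $p(z)$ be the value of $P$ when $f=z$.

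**Lemma B.2.** *We have $p(z)\sim Nz^{2-2/N}$ as $z\to\infty$. Moreover, there is a continuous control $\gamma^\circ$, vanishing at $t=0$ and for $t\ge1$, whose trajectory $v^\circ$ ends at a chain $v^-=v^\circ(1)$ with*
$$f=0,\qquad P=N,\qquad\zeta=-1.$$

*Proof.* **Step 1: estimates for large $|f|$.** Write $A\simeq A'$ for $A=A'(1+O(s^{-2}))$, with constants depending only on $N$. By (13) and the unitarity of $Q$,
$$(R^j)_{11}\simeq s^{2j},\qquad(R^j)_{21}=Q_{21}\bar Q_{11}(s^{2j}-s_2^{2j}),$$
$$f\simeq s^NQ_{11}^2,\qquad K_{21}\simeq s^NQ_{21}Q_{11}.$$
The last relation uses $|Q_{22}Q_{12}|=|Q_{21}Q_{11}|$. It follows that $P=\mathcal X(K)_{11}\simeq Ns^{2N-2}$, which proves the claim about $p$.

The term $j=0$ contributes nothing to $\mathcal X(K)_{21}$, so
$$\mathcal X(K)_{21}\simeq(N-1)s^{2N-2}Q_{21}\bar Q_{11}.$$
Put $\omega=\gamma s^{N-2}\bar Q_{11}/Q_{11}$. When $K_{21}\ne0$, equations (12) and (14) give
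$$\frac{\dot f}f\simeq N\omega,\qquad\frac{\dot K_{21}}{K_{21}}\simeq(N-1)\omega,\qquad\frac d{dt}\log\det K\simeq N\omega.$$
Therefore
$$\frac{\dot\zeta}\zeta=\left(\frac{N-2}{2N}+O(s^{-2})\right)\frac{\dot f}f. \tag{16}$$

**Step 2: the first half of the loop.** Follow the positive ray up to $f=\rho$, where $\rho$ is a large constant. Then move along $f=\rho e^{i\varphi}$ with increasing $\varphi$, using the control $\gamma=\dot f/P$. This is possible because, on this circle, the weights are bounded and $P\ge1$.

The logarithmic derivative of $K_{21}$ with respect to $\varphi$ is bounded, so $K_{21}$ stays nonzero. Since $(N-2)/(2N)\ge1/6$, equation (16) gives $d\arg\zeta/d\varphi\ge1/8$. Stop when $\arg\zeta=\pi/2$. Parametrize this path by $[0,\frac12]$, with zero speed at the corner and at both ends.

**Step 3: reflection.** At time $\frac12$, the number $K_{11}K_{22}/K_{21}^2=1-\zeta^{-2}$ is real. Choose a unitary $D=\operatorname{diag}(d_1,d_2)$ with
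$$d_1^2=K_{11}/|K_{11}|,\qquad d_1d_2=K_{21}/|K_{21}|.$$
Then $\bar DK(\frac12)\bar D$ is real. Equivalently, $K(\frac12)$ is fixed by $\mathcal S(K)=D^2\bar KD^2$.

From (12), $\mathcal X(\mathcal SK)=\bar d_1^{\,4}\,\mathcal S(\mathcal X(K))$. Hence
$$K(t)=\mathcal S(K(1-t)),\qquad\gamma^\circ(t)=-d_1^4\,\overline{\gamma^\circ(1-t)}\qquad(\tfrac12\le t\le1)$$
continues the solution of (12). The field $\mathcal X$ is smooth on invertible matrices. By uniqueness and Lemma B.1, the chain driven by $\gamma^\circ$ exists on $[0,1]$ and produces this $K$.

At the end, $K(1)=D^2JD^2$ is unitary with zero diagonal, so $f=0$ and $P=N$. For $t\ge\frac12$ we have $\zeta(t)^2=\overline{\zeta(1-t)}^{\,2}\ne0$. Thus $\zeta(t)/\overline{\zeta(1-t)}$ is a constant sign. It is $-1$, because $\zeta(\frac12)$ is imaginary. Hence $\zeta(1)=-1$. □

**Even depth.** If $N$ is even, put $Y=\hat V_{N/2:1}$ and $h=(h_1,h_2)^T=V_{N/2:1}=Ye_1$. The relations (11) give
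$$V_{N:N/2+1}=h^TJ,\qquad f=2h_1h_2. \tag{17}$$
These identities also hold in discrete time. Along (10) we have $K=Y^TJY$, so
$$\zeta=\frac{h_1Y_{22}+h_2Y_{12}}{h_1Y_{22}-h_2Y_{12}}.$$
It follows that $h_1\ne0$ at $v^+$, and $h_2\ne0$ at $v^-$.

## C ORTHOGONAL INITIALIZATION CONVERGES TO A SADDLE

**The family of problems.** By Lemma B.2 and $N\ge3$, the integral $t_*=\int_0^\infty dz/p(z)$ is finite. Let $\mu^\circ(t)=f(v^\circ(t))+\gamma^\circ(t)$. This function is continuous and vanishes at $t=0$ and for $t\ge1$. For an integer $q$, put
$$t_i=i/q,\qquad\mu_i=\mu^\circ(t_i)-\mu^\circ(t_{i-1}),\qquad\nu_i=t_*/t_i\qquad(1\le i\le q),$$
with $t_0=0$. Then $\sum_i\mu_i=0$ and $\nu_i\ge t_*$. As $q\to\infty$, the step function $\sum_{t_i<t}\mu_i$ tends uniformly to $\mu^\circ$.

Let $d=q+2$, and identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^q$. The constants $q$, $\varepsilon\in(0,1]$ and $Z\ge1$ are fixed in Lemma C.2. For parameters $\xi\in[0,1]$ and $w\in\mathbb C$ with $|w|\le\varepsilon$, define
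$$\Phi(f,z)=|f-\mu|^2+\sum_{i=1}^q\frac{\nu_i}{2Z}(z_i-Z)^2,\qquad\mu=w+\frac\xi Z\sum_{i=1}^q\mu_iz_i. \tag{18}$$
This is a positive definite quadratic form in $(f-w,z_1-Z,\dots,z_q-Z)$. Call its matrix $A$.

Let $\iota(f)$ be the real $2\times2$ matrix of multiplication by $f$. Let $\Gamma$ be the group of matrices $\operatorname{diag}(\iota(u),\pm1,\dots,\pm1)$ with $u^4=1$, and let $x_0=(1,0,1,\dots,1)^T$. Define
$$L_{\xi,w}(W)=\frac1{|\Gamma|}\sum_{g\in\Gamma}\Phi(g^TWgx_0).$$
This is a weighted regression problem (2), with
$$x_g=gx_0,\qquad A_g=gAg^T,\qquad W_*=\operatorname{diag}(\iota(w),ZI_q).$$
Indeed, $W_*$ commutes with $\Gamma$, and the vectors $gx_0$ span $\mathbb R^d$.

The loss is invariant under conjugation by $\Gamma$. The fixed matrices are exactly those of the form $\operatorname{diag}(\iota(f),z_1,\dots,z_q)$. At such a matrix, the loss equals $\Phi(f,z)$ and the gradient is again of this form.

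Consequently the reduced network remains the direct sum of one complex chain $v$, with output $f$, and $q$ real chains, with outputs $z_i$. We call the real chains *clocks*. All chains start at $v^+$. They follow (10), or its Euler discretization, with the respective controls
$$\gamma=\mu-f,\qquad\gamma_i=\nu_i\left(1-\frac{z_i}Z\right)+\frac{2\xi}Z\operatorname{Re}\left(\overline{(f-\mu)}\,\mu_i\right). \tag{19}$$

**Uniform bounds.** Once $q,\varepsilon,Z$ are fixed, the family is compact. Its initial sublevel sets are uniformly bounded, and $\|D_j(0)\|\le1$. Lemmas A.2 and A.4 and induction give a constant $b$ such that every centered trajectory stays in $\mathcal K_{b-1}$. This holds for gradient flow, and for GD with $\eta\le1/(2\Lambda)$, in which case (8) always holds. Neither $b$ nor $\Lambda$ depends on $n$.

**Lemma C.1.** *Fix $q$ and consider gradient flow. As $Z\to\infty$, uniformly in $\xi\in[0,1]$ and $|w|\le1$, we have $0\le z_i\le2Z$ at all times, and*
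$$z_i(t)=O(1)\ \text{ for each fixed }t<t_i,\qquad z_i(t)=Z+O(1)\ \text{ for each fixed }t>t_i.$$

*Proof.* While $z_i\ge0$, the $i$-th clock moves on the positive ray, so $\dot z_i=p(z_i)\gamma_i$. The loss decreases, so $|f-\mu|=O(\sqrt Z)$. By (19), $\gamma_i$ is positive at $z_i=0$ and negative at $z_i=2Z$. Hence $z_i\in[0,2Z]$ and $\mu=O(1)$. Since $\dot f=P(\mu-f)$, also $f=O(1)$. This improves the estimate to
$$|\gamma_i-\nu_i(1-z_i/Z)|\le C/Z.$$
In particular $\int_0^{z_i(t)}dz/p(z)\le(\nu_i+C/Z)t$, which proves the claim for $t<t_i$.

Let $C'=2C/\nu_i$. The interval $[Z-C',Z+C']$ is forward invariant, and $z_i$ reaches it by the time
$$\int_0^{Z-C'}\frac{dz}{p(z)\,(\nu_i(1-z/Z)-C/Z)}.$$
The integral over $[0,Z/2]$ tends to $t_*/\nu_i=t_i$, by dominated convergence. The rest is $O(Z^{2/N-1}\ln Z)$, which tends to zero because $N\ge3$. □

Write $v^0(t)\equiv v^+$ and $v^1(t)=v^\circ(t)$. These paths have compact images on which $\det K\ne0$. Fix $\delta\in(0,1]$ so small that the following hold.

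- $P\ge1$ within distance $\delta$ of $v^+$ and of $v^-$.
- A solution of (10) that stays within $\delta$ of $v^0(t)$ has $\operatorname{Re}\zeta>0$. One that stays within $\delta$ of $v^1(t)$ has $\operatorname{Re}\zeta<0$ for $t\ge1$.
- For even $N$, we have $h_1\ne0$ within $\delta$ of $v^+$, and $h_2\ne0$ within $\delta$ of $v^-$.

**Lemma C.2.** *There are $q,\varepsilon,Z$ and $\eta_0>0$ such that the following hold for $\xi\in\{0,1\}$ and $|w|\le\varepsilon$. Under gradient flow, $v(t)$ is within $\delta$ of $v^\xi(t)$ for all $t\ge0$. Under GD with $\eta\le\eta_0$, $v(t)$ is within $\delta$ of $v^\xi(1)$ whenever $\eta t\ge2$.*

*Proof.* Set $a=\min\{1,t_*\}$ and $\delta'=\delta\sqrt a/40$. The complex chain solves
$$\dot v=(\mu(t)-f(v))X(v),$$
and $v^\xi$ solves the same equation with $\xi\mu^\circ$ in place of $\mu$.

Choose $q$ large, then $\varepsilon$ small, then $Z$ large. By Lemma C.1, this makes $\int_0^2|\mu-\xi\mu^\circ|\,dt$ arbitrarily small. By Grönwall's inequality, $v$ is then arbitrarily close to $v^\xi$ on $[0,2]$. Also $f(v^\xi(2))=0$ and $\mu(2)=w+O(1/Z)$, and the clock terms of (18) are $O(1/Z)$ at time $2$. We can therefore arrange that
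$$\sup_{t\le2}\|v(t)-v^\xi(t)\|\le\delta',\qquad\mathcal E(2)\le\delta'^2.$$

Consider the direct sums of chains within distance $\delta/2$ of the state of the flow at time $2$. On this ball the complex chain has $P\ge1$. At its center, each clock has norm $O(Z^{1/N})$ and $P\sim NZ^{2-2/N}$. Since $P$ is a polynomial of degree $2N-2$, it varies by $O(Z^{2-3/N})$ on the ball. So every clock has $P\ge Z$ on the ball when $Z$ is large.

By (19), on this ball and for large $Z$,
$$\begin{aligned}\|\nabla\mathcal L\|^2&\ge2|f-\mu|^2+Z\sum_i\gamma_i^2\\&\ge\Big(2-\frac4Z\sum_i|\mu_i|^2\Big)|f-\mu|^2+\sum_i\frac{\nu_i^2}{2Z}(z_i-Z)^2\ \ge\ a\,\Phi.\end{aligned}$$
Lemma A.3 shows that the flow moves by at most $4\delta'/\sqrt a<\delta/4$ while it is in the ball. It therefore never leaves.

For GD, the Euler scheme converges to the flow on bounded time intervals, uniformly in the parameters. For small $\eta$, the iterate at step $\lceil2/\eta\rceil$ is within $\delta/4$ of the center and has loss at most $4\delta'^2$. By Lemma A.3 and induction, it then moves by at most $8\delta'/\sqrt a<\delta/4$. □

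The next lemma is a form of the continuation principle of Leray & Schauder (1934).

**Lemma C.3.** *Let $F(\xi,w)\in\mathbb C$ be continuous for $\xi\in[0,1]$ and $|w|\le\varepsilon$. Suppose its zero set is a disjoint union of closed sets $S_+$ and $S_-$, where $S_-$ does not meet $\{\xi=0\}$ and $S_+$ does not meet $\{\xi=1\}$. Then $|F(\xi,w)-w|\ge\varepsilon$ at some point with $|w|=\varepsilon$.*

*Proof.* Otherwise $F$ has no zero with $|w|=\varepsilon$, and $F(0,\cdot)$ has Brouwer degree $1$ on the disk. Choose a relatively open neighborhood $O$ of $S_+$ whose closure misses $S_-$ and $\{|w|=\varepsilon\}$. By homotopy invariance, the degree of $F(\xi,\cdot)$ on the slice $\{w:(\xi,w)\in O\}$ does not depend on $\xi$. It is $1$ at $\xi=0$, where the slice contains all the zeros. It is $0$ at $\xi=1$, where the slice contains none. This is a contradiction. □

*Proof of Theorems 3.1 and 3.2.* Fix a time $T\ge2$ for the flow, or a step $T\ge2/\eta$ for GD. Let $F(\xi,w)$ be the value of $f$ at $T$. It is continuous in the parameters.

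**Step 1: splitting the zeros for gradient flow.** The value $\zeta(T)$ is continuous in $(\xi,w)$ and equals $\pm1$ at the zeros of $F$. Let $S_\pm$ be the corresponding sets of zeros. They satisfy the hypotheses of Lemma C.3, by Lemma C.2 and the choice of $\delta$.

**Step 2: splitting the zeros for GD at even depth.** We claim that $h\ne0$ at every step, if $\eta_0$ is small. Suppose that $h=0$ at an iterate $v'=v+\eta\gamma X(v)$. By (17), both halves of the chain vanish, so $X(v')=0$. The uniform bounds on the weights and on $\gamma$ give
$$\|X(v)\|=\|X(v)-X(v')\|\le C\eta\|X(v)\|.$$
For $C\eta<1$, this forces $v=v'$. Going backward, we would get $h=0$ at $v^+$, which is false.

By (17), exactly one of $h_1,h_2$ therefore vanishes at each zero of $F$. Put $S_+=\{h_2(T)=0\}$ and $S_-=\{h_1(T)=0\}$. Lemma C.2 again gives the hypotheses of Lemma C.3.

**Step 3: a problem that is never solved.** By uniform strong convexity of (18), there is $c>0$ such that $|f-w|\ge\varepsilon$ implies $\Phi\ge2c$. By Lemma C.3, the compact set
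$$\{(\xi,w):|w|=\varepsilon,\ \mathcal E(T)\ge2c\}$$
is nonempty for every large $T$. These sets decrease with $T$, so they have a common point. For that problem, $\mathcal E(t)\ge2c$ for all $t$. By Lemma A.5, this holds for every centered orthogonal initialization of every width $n\ge2d$.

For an analytic objective, a bounded gradient flow converges to a critical point, and so does a bounded GD sequence satisfying (8) (Absil et al., 2005). Our limit is not a global minimizer. For a convex differentiable $L$ and hidden layers at least as wide as the input or the output, all local minimizers of $\mathcal L$ are global (Laurent & von Brecht, 2018). So the limit is a saddle point, which proves the first conclusion.

**Step 4: random initialization.** On the event in Lemma A.5, compare the trajectory with a centered one that starts within $2n^{-1/4}$ of it. The centered trajectory lies in $\mathcal K_{b-1}$. By Lemma A.1, their distance is at most $2n^{-1/4}e^{\Lambda t}$, as long as this bound is at most $1$. For GD, replace $t$ by $\eta t$.

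Up to time $(\ln n)/(8\Lambda)$, the distance is thus at most $2n^{-1/8}$. The objective is Lipschitz on $\mathcal K_b$ with a constant independent of $n$. For $n\ge n_0$, the two losses therefore differ by at most $c$. Decreasing $c$ so that $c\le1/(8\Lambda)$ completes the proof. □

## D GAUSSIAN INITIALIZATION STAYS AWAY FROM SADDLES

After transposing the network if necessary, we may assume $k=n_x\le n_y$. Put $\psi(\theta)=\sigma_{\min}(W_{N-1:1})$. The gradient in the last layer gives
$$\|\nabla\mathcal L(\theta)\|\ge\psi(\theta)\|G\|_F. \tag{20}$$
On $\mathcal K_b$, the function $\psi$ is $Nb^{N-2}$-Lipschitz.

**Lemma D.1.** *Let $b\ge4$, $n\ge\max\{2k,n_y\ln b\}$ and $0<\epsilon\le1$. Let*
$$\mathcal B=\{\theta\in\mathcal K_b:\ \psi(\theta)\le\epsilon,\ \max_j\|D_j\|\le10\}.$$
*If $\theta$ has independent $\mathcal N(0,1/n)$ entries, then*
$$\mathbb E\left[e^{nN\|W_1\|_F^2/2}\,\mathbf 1_{\mathcal B}\right]\le e^{7nkN^2}\epsilon^{n/2}.$$

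*Proof.* **Step 1: independent coordinates.** Let $n'=n-k$. Define recursively $Y_1=W_1$, the thin QR factorization $Y_j=Q_jR_j$, and $Y_{j+1}=W_{j+1}Q_j$. Let $Q_j^\perp$ complete $Q_j$ to an orthogonal matrix, as a measurable function of $Q_j$. For $j\ge2$, put
$$Z_j=Q_j^TW_jQ_{j-1}^\perp\in\mathbb R^{k\times n'}.$$
Given the earlier layers, $W_jQ_{j-1}$ and $W_jQ_{j-1}^\perp$ are independent Gaussian matrices, and $Q_j$ depends only on the first. Hence $Y_1,\dots,Y_N,Z_2,\dots,Z_N$ are independent, with independent $\mathcal N(0,1/n)$ entries. Moreover, $W_{j:1}=Q_jR_j\cdots R_1$. Set $M_j=I+R_jR_j^T$.

**Step 2: constraints on the $Z_j$.** Work on $\mathcal B$. Let $c_j=\|W_jW_j^TQ_j^\perp\|$, so that $c_1=0$. For $j\ge2$, put $U=W_jQ_{j-1}^\perp$. Then $\|W_j^TU\|\le c_{j-1}+10$. Thus both $\|U\|^2$ and $\|Y_j^TU\|=\|R_j^TZ_j\|$ are at most $c_{j-1}+10$.

Since $W_jW_j^TQ_j^\perp=UU^TQ_j^\perp$, we also get $c_j\le c_{j-1}+10$. Hence $\|Z_j\|^2\le10N$ and $\|R_j^TZ_j\|\le10N$, which implies
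$$\|M_j^{1/2}Z_j\|_F^2\le200kN^2. \tag{21}$$
The unit ball of $\mathbb R^l$ has volume $\omega_l\le(2\pi e/l)^{l/2}$. Bound the density of $Z_j$ by its maximum and use $n\le2n'$. Given $Y_1,\dots,Y_N$, the probability of (21) is then at most
$$(400eN^2)^{kn'/2}(\det M_j)^{-n'/2}. \tag{22}$$

**Step 3: constraints on the $Y_j$.** On $\mathcal B$,
$$Y_{j+1}^TY_{j+1}=Q_j^T(W_jW_j^T+D_j)Q_j\succeq R_jR_j^T-10I.$$
Taking determinants and traces gives
$$\det M_j\le11^k\det M_{j+1},\qquad N\|W_1\|_F^2\le\sum_j\|Y_j\|_F^2+5kN^2. \tag{23}$$
In terms of the singular values $s_i$ of $R_j$,
$$\frac{\det(Y_j^TY_j)}{\det M_j}=\prod_i\frac{s_i^2}{1+s_i^2}\le\sigma_{\min}(R_j)^2.$$
Since $\prod_{j<N}\sigma_{\min}(R_j)\le\psi\le\epsilon$, we obtain
$$\prod_{j<N}(\det M_j)^{-1}\le\epsilon^2\prod_{j<N}\det(Y_j^TY_j)^{-1}. \tag{24}$$

**Step 4: integration.** Conditions (23) and (24) involve only the $Y_j$. Integrate out the $Z_j$ using (22), and then apply (23) and (24). The exponential weight is absorbed by the Gaussian densities of the $Y_j$. The expectation is at most
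$$e^{5nkN^2/2}\,(4400eN^2)^{nkN/2}\,\epsilon^{n'}\,I_1^{N-1}I_2,$$
where
$$I_1=\Big(\frac n{2\pi}\Big)^{nk/2}\int_{Y\in\mathbb R^{n\times k},\,\|Y\|\le b}\det(Y^TY)^{-n'/2}\,dY,$$
$$I_2=\Big(\frac n{2\pi}\Big)^{n_yk/2}\operatorname{vol}\{Y\in\mathbb R^{n_y\times k}:\|Y\|\le b\}.$$

For every $l$ we have $(n/2\pi)^{l/2}\omega_l\le e^{n/2}$, because the unit ball has $\mathcal N(0,I/n)$-measure at most one. Hence $I_2\le(e^{n/2}b^{n_y})^k\le e^{3nk}$.

For $I_1$, write $\det(Y^TY)=\prod_i\rho_i^2$, where $\rho_i$ is the distance from column $i$ to the span of the earlier columns. Integrate the columns in reverse order. With $l=n-i+1$, column $i$ contributes at most
$$\Big(\frac n{2\pi}\Big)^{n/2}\omega_{i-1}b^{i-1}\cdot l\,\omega_l\int_0^b\rho^{k-i}\,d\rho\le ne^nb^k\le e^{3n}.$$
So $I_1\le e^{3nk}$. Finally, $\frac52N^2+\frac N2\ln(4400eN^2)+3N\le7N^2$ for $N\ge2$. □

*Proof of Theorem 3.3.* Put
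$$\bar\eta=\frac\lambda{N^2\beta b^{2N}},\qquad\tau=\frac{16}{\alpha\lambda}\ln\frac{Nb^N}\lambda,\qquad T=\lfloor\tau/\eta\rfloor.$$
Condition (5) says that $\eta\le\bar\eta$ and $n\ge Nn_xn_y\beta\tau b^{2N}$. In particular $n\ge512$, and Lemma D.1 applies. We also have $B\le\beta b^2/2$ and $\bar\eta\le1/(2\Lambda)$.

By the standard tail bound for the norm of a Gaussian matrix, $\theta(0)\in\mathcal K_3$ with probability at least $1-Ne^{-n/2}$. On this event $\mathcal E(0)\le B$ and $\|D_j(0)\|\le9$.

**Step 1: reduction to a bound on $\psi$.** Suppose that $\theta(0)\in\mathcal K_3$ and $\psi(\theta(u))\ge\sqrt\lambda/2$ for all $u<t$. By (1) and (20), Lemma A.3 applies with $a=\alpha\lambda/2$. Induction with Lemma A.2 gives $\|\theta(u)-\theta(0)\|\le b-4$, and hence $\theta(u)\in\mathcal K_{b-1}$, for all $u\le t$. So (6), (8) and (9) hold up to time $t$. It remains to keep $\psi\ge\sqrt\lambda/2$.

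**Step 2: a fixed time.** For $t\le T$, let $\mathcal A_t$ be the set of $\theta(0)\in\mathcal K_3$ such that
$$\psi(\theta(u))\ge\sqrt\lambda\ \text{ for all }u<t,\qquad\psi(\theta(t))\le2\sqrt\lambda.$$
The GD map is injective on $\mathcal K_b$, because $\eta\Lambda\le\frac12$. Thus $\Psi:\theta(0)\mapsto\theta(t)$ is injective on $\mathcal A_t$.

Use (7), together with $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$. On $\mathcal A_t$ this gives
$$-\ln\det D\Psi\le\sum_{u<t}\left(2\eta\,n_xn_yN\beta b^{2N-2}+2\eta^2nN^2b^{2N-4}\|G(u)\|_F^2\right).$$
By (8) and (20), $\eta\sum_{u<t}\|G(u)\|_F^2\le2B/\lambda\le\beta b^2/\lambda$. Each of the two contributions is therefore at most $2n/b^2$, and $\det D\Psi\ge e^{-n}$.

Let $\varrho(\theta)\propto e^{-n\|\theta\|^2/2}$ be the density of the initialization. By (9), $\Psi(\mathcal A_t)\subset\mathcal B$ with $\epsilon=2\sqrt\lambda$, and
$$\varrho(\theta(0))\le\varrho(\theta(t))\,e^{n(N\|W_1(t)\|_F^2+1)/2}.$$
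The change of variables formula and Lemma D.1 now give
$$\mathbb P(\mathcal A_t)\le e^{3n/2}\,e^{7nkN^2}\,(2\sqrt\lambda)^{n/2}\le e^{-2nkN^2}.$$

**Step 3: all times up to $T$.** Let $\ell=\lfloor\bar\eta/\eta\rfloor$. Suppose that $\theta(0)\in\mathcal K_3$ and that $\psi<\sqrt\lambda$ first occurs at a step $t\le T$. Let $t'\le t$ be the largest multiple of $\ell$. By (8) and the Cauchy–Schwarz inequality,
$$\|\theta(t)-\theta(t')\|\le\sqrt{2\bar\eta B}\le\frac{\sqrt\lambda}{Nb^{N-1}}.$$
Hence $\psi(\theta(t'))\le2\sqrt\lambda$, so $\theta(0)\in\mathcal A_{t'}$. There are at most $1+2\tau/\bar\eta\le3Nn/\lambda$ possible values of $t'$. The total probability is at most $(3Nn/\lambda)e^{-2nkN^2}\le e^{-n}$.

**Step 4: later times.** Outside the exceptional events, $\psi(\theta(T))\ge\sqrt\lambda$. Since $\eta T\ge\tau/2$,
$$\mathcal E(T)\le Be^{-\alpha\lambda\tau/8}=B\Big(\frac\lambda{Nb^N}\Big)^2.$$
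As long as $\psi\ge\sqrt\lambda/2$, Lemma A.3 gives $\|\theta(t)-\theta(T)\|\le\lambda/(Nb^{N-1})$. This changes $\psi$ by at most $\lambda/b<\sqrt\lambda/2$. By induction, $\psi\ge\sqrt\lambda/2$ at all times, which proves (6).

**Step 5: gradient flow.** The width condition and the probability bound do not depend on $\eta$. Take a sequence $\eta_i\to0$. The initializations for which (6) holds for infinitely many $\eta_i$ have probability at least $1-(N+1)e^{-n/2}$. For each of them, the Euler scheme converges to the flow on bounded time intervals, and (6) passes to the limit. □
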